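# EXTERNALLY BAYESIAN POOLING IN CHAIN GRAPHS WITHOUT THE LIKELIHOOD PRINCIPLE

Claude

*Autonomous unpublished manuscript*

The $m$ members of a group agree on a chain graph but not on its probabilities. We ask which pooling operators keep the agreed structure and commute with updating on all common evidence that keeps it. Densities and likelihoods are bounded away from zero and infinity. Neither unanimity nor any locality condition ("likelihood principle") is assumed. The graph splits into a *free* part and a number of *blocks*, which are formed from the chain components having two nonadjacent parents and from their descendants. Suppose that each component in a block either consists of atomless variables, or is complete, fully joined to its parents and has at least $m$ states. We then characterize all continuous operators of the required kind. Each copies the conditional distributions of a whole block from one member. The choice of member may vary with an explicit set of *context* variables, and the block has a fixed dictator when that set is empty. For $m\ge3$ the bound of $m$ states cannot in general be lowered. On decomposable graphs we obtain exactly externally Bayesian pools whose weights vary with the component and its parents. Finally, on three atomless variables, a continuous externally Bayesian operator that preserves pairwise independence is a dictatorship.

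*AMS subject classifications.* Primary 62C10; secondary 62H22, 91B14.

*Key words and phrases.* Opinion pools, external Bayesianity, chain graphs, independence preservation, impossibility theorems.

## 1. Introduction

A group which must act on one probability distribution would like to resemble a single Bayesian in two respects. It should retain the conditional independence statements that all its members accept. It should also reach the same posterior whether it pools before or after seeing common data. The second requirement is the *external Bayesianity* of Madansky (1964), and operators satisfying it are called EB.

On an unrestricted domain this axiom is weak. Genest, McConway and Schervish (1986) described all its solutions: the consensus can be chosen at will for one profile of opinions in each class of profiles related by updating. The logarithmic opinion pool (LogOp) and its modified form emerge when one adds the *likelihood principle*, by which the pooled density at a point depends, up to normalization, only on that point and the members' densities there [see also Genest (1984a)]. Russell, Hawthorne and Buchak (2015) and Dietrich (2019) reach geometric pools from axioms that include commutation with conditioning on arbitrary events, which supplies a similar locality. Koliander, El-Laham, Djurić and Hlawatsch (2022) survey the subject.

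The impossibility theorems also rest on locality. Lehrer and Wagner (1983) and Genest and Wagner (1987) showed that, on large enough spaces, pointwise rules preserving all agreed independences between events are dictatorial. Genest (1984b) obtained dictatorship from external Bayesianity and the marginalization property. Closest to our subject, Pennock and Wellman (1999) showed that unanimity, the likelihood principle and the preservation of independence between the variables of a network force a dictator. They also observed that the LogOp preserves undirected structures. These results leave open whether a rule that uses the members' distributions as a whole could do better.

Faria and Smith (1997) took a step in that direction. They fixed a chain graph, abandoned the likelihood principle for the joint density, and required commutation only with evidence that preserves the graph. Their aim was to let a member's weight differ between variables and depend on the values of parents. For decomposable *partially complete chain graphs* (PCGs), and under a likelihood principle for each conditional density, they characterized conditional LogOps. These are EB on the whole graph in a sequential sense, which requires an agreed order of pooling and updating.

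Here we treat the underlying question directly: on a given chain graph, what are all the structure-preserving EB operators? The graph is arbitrary and no likelihood principle is imposed. We work with densities and likelihoods bounded away from zero and infinity. For the characterization we assume continuity and sufficiently rich state spaces (Condition 4.3).

The answer has a positive and a negative half. On the free part of the graph, the flexible weights sought by Faria and Smith are compatible with exact external Bayesianity. Once two nonadjacent variables are parents of one component, no compromise is possible there or at any descendant. Each such conditional distribution must be taken from one member. We determine which components must be taken from the same member, and on which variables that choice may depend.

Section 2 states the axioms and Section 3 the graphical notions. The characterization is in Section 4. Section 5 gives pools with flexible weights and shows that the bound on the number of states is sharp. Section 6 discusses the assumptions, and the longer proofs are in the Appendices.

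## 2. EB pooling operators on a chain graph

Let $G$ be a chain graph on a finite set $V$. Each $v\in V$ carries a standard probability space $(\mathcal X_v,\mu_v)$, where $\mu_v$ is not a point mass. Densities are taken with respect to the product measure $\mu$, and identities are understood almost everywhere. A positive function is *regular* if its logarithm is bounded. **All densities and likelihoods in this paper are regular.** We write $\langle h\rangle=h/\int h\,d\mu$.

For a chain component $\tau$ with parent set $\mathrm{pa}(\tau)$, let $\mathcal A(\tau)$ consist of the sets $A\subseteq\tau\cup\mathrm{pa}(\tau)$ that meet $\tau$ and in which each vertex of $A\cap\tau$ is adjacent to all other vertices of $A$. A *$\tau$-kernel* is a conditional density of the form

$$p(x_\tau\mid x_{\mathrm{pa}(\tau)})=\exp\Big\{\sum_{A\in\mathcal A(\tau)}\eta_A(x_A)-\psi(x_{\mathrm{pa}(\tau)})\Big\},\tag{1}$$

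with bounded *potentials* $\eta_A$. The model $\mathcal M=\mathcal M(G)$ consists of the products $g=\prod_\tau g_\tau$ of such kernels. This is the usual chain graph Markov model [Frydenberg (1990), Lauritzen (1996)], and only its factorization is used below.

Order the components so that parents come first. Then $g_\tau$ is the conditional density of $x_\tau$ given the earlier components. For a union $W$ of components put $g_W=\prod_{\tau\subseteq W}g_\tau$. If $W$ contains the parents of its vertices, $g_W$ is the marginal density of $x_W$.

A *profile* is an element $f=(f_1,\dots,f_m)$ of $\mathcal M^m$. A *pooling operator* is a map $T:\mathcal M^m\to\mathcal M$. A likelihood $l$ *preserves* $f$ if $\langle lf\rangle=(\langle lf_1\rangle,\dots,\langle lf_m\rangle)$ is again in $\mathcal M^m$. The profiles $f$ and $\langle lf\rangle$ are then called *equivalent*. Thus two profiles are equivalent when they have the same ratios $f_i/f_1$ up to constant factors.

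**PROPERTY 2.1** (External Bayesianity). Whenever $l$ preserves $f$,

$$T(\langle lf\rangle)=\langle l\,T(f)\rangle .\tag{2}$$

Nothing is demanded when the evidence destroys the structure for some member. Any operator which satisfies Madansky's axiom and maps $\mathcal M^m$ into $\mathcal M$ has Property 2.1.

Say that densities converge *boundedly* if they converge in $L^1$ and their logarithms are uniformly bounded.

**PROPERTY 2.2** (Continuity). If $f_i^n\to f_i$ boundedly for every $i$, then $T(f^n)\to T(f)$ in $L^1$.

This follows from continuity in total variation. On finite spaces it is ordinary continuity.

We shall use the analysis of variance decomposition of a bounded function,

$$\theta=\sum_{A\subseteq V}Q_A\theta,\qquad Q_A=\prod_{v\in A}(I-J_v)\prod_{v\notin A}J_v ,$$

where $J_v$ integrates over $x_v$. If $\theta$ depends only on $x_{A'}$, then $Q_A\theta=0$ unless $A\subseteq A'$. A density belongs to $\mathcal M$ exactly when, for each $\tau$, the logarithm of its conditional density given the earlier components has terms only in $\mathcal A(\tau)$ and in subsets of $\mathrm{pa}(\tau)$. It follows that $\mathcal M$ is closed under bounded convergence.

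## 3. Free components, blocks and contexts

**DEFINITION 3.1** (Free and bound components). Taking the components in order, call $\tau$ *free* if $\mathrm{pa}(\tau)$ is a complete set, possibly empty, whose vertices lie in free components. Otherwise call it *bound*. The same words are applied to its vertices. The set of free vertices is denoted by $U$.

Thus a component is bound when it has a bound parent or two nonadjacent parents. In a directed acyclic graph (DAG), the bound vertices are the colliders of immoralities and their descendants. Undirected graphs and decomposable PCGs have no bound components. From now on the free components are listed first.

**DEFINITION 3.2** (Blocks and contexts). Two bound components are *linked* if one contains a parent of the other, or if they have two nonadjacent parents in common. A *block* $B$ is the union of a class of the equivalence relation generated by these links. Let $\mathrm{pa}(B)\subseteq U$ be the set of its parents outside $B$. The *context* $C(B)$ consists of the vertices of $\mathrm{pa}(B)$ that are adjacent to every other vertex of $B\cup\mathrm{pa}(B)$.

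The context is complete, and each of its vertices is a parent of every vertex of $B$.

**EXAMPLE 3.3.**

1. The graph $a\to u\leftarrow b$ with a further arrow $u\to v$ has the single block $\{u,v\}$, with empty context. So does $a\to u-v\leftarrow b$.
2. The graph $a\to u\leftarrow b\to v\leftarrow c$ has two blocks, $\{u\}$ and $\{v\}$. If instead $u$ and $v$ both have the nonadjacent parents $a,b$, they form one block.
3. Add to $a\to u\leftarrow b$ a vertex $c$ with arrows to $a$, $b$ and $u$. The block $\{u\}$ now has context $\{c\}$.

Let $\mathcal I_0$ be the family of complete subsets of $U$, including the empty set. Let $\mathcal F$ be the space of sums $\sum_{A\in\mathcal I_0}\theta_A(x_A)$ with bounded terms. For a block $B$, let $\mathcal I_B$ consist of the sets outside $\mathcal I_0$ that are contained in $\tau\cup\mathrm{pa}(\tau)$ for some $\tau\subseteq B$. Put

$$P_0=\sum_{A\in\mathcal I_0}Q_A,\qquad P_B=\sum_{A\in\mathcal I_B}Q_A .$$

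**LEMMA 3.4.** (a) *A density of $x_U$ belongs to $\mathcal M(G_U)$ if and only if its logarithm belongs to $\mathcal F$.*

(b) *If $g\in\mathcal M$, then*

$$\log g=P_0\log g+\sum_BP_B\log g.\tag{3}$$

*Moreover, $w\cdot(\log g_B-P_B\log g)\in\mathcal F$ for every bounded function $w$ of $x_{C(B)}$.*

PROOF. (a) For free $\tau$, all the sets occurring in (1) are complete subsets of $U$. This gives one implication. Conversely, let $\theta\in\mathcal F$ and let $\tau$ be the last free component. The complete subsets of $U$ that meet $\tau$ belong to $\mathcal A(\tau)$. So $e^\theta$ is a $\tau$-kernel times $e^{\theta'}$, where $\theta'$ consists of the remaining terms and a function on the complete set $\mathrm{pa}(\tau)$. Now repeat the argument on $U\setminus\tau$.

(b) The families $\mathcal I_B$ are disjoint. Indeed, a set in two of them contains either a bound vertex, which then lies in both blocks, or two nonadjacent free vertices, which then link the blocks. The terms of $\log g_U$ lie in $\mathcal I_0$, and those of $\log g_B$ lie in $\mathcal I_0\cup\mathcal I_B$. This gives (3), and also $\log g_B-P_B\log g=P_0\log g_B$. The last function is a sum of terms on complete subsets $A$ of $\mathrm{pa}(B)$, and for these $A\cup C(B)\in\mathcal I_0$. □

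## 4. Characterization of EB pooling operators

**DEFINITION 4.1** (Delegation). A *delegation* is a family $d=(d_B)$ of measurable maps $d_B:\mathcal X_{C(B)}\to\{1,\dots,m\}$, one for each block. A density $g\in\mathcal M$ *follows* $d$ at the profile $f$ if, for every $B$ and every $\tau\subseteq B$,

$$g_\tau(x_\tau\mid x_{\mathrm{pa}(\tau)})=f_{i\tau}(x_\tau\mid x_{\mathrm{pa}(\tau)})\quad\text{with } i=d_B(x_{C(B)}).\tag{4}$$

For $\varphi\in\mathcal F$ and a delegation $d$, define

$$S(f;\varphi,d)=\Big\langle\exp\Big\{\varphi+P_0\log f_1+\sum_B\sum_{i=1}^m\mathbf 1[d_B=i]\,P_B\log f_i\Big\}\Big\rangle.\tag{5}$$

Member 1 serves only as an origin here, since $\varphi$ will be allowed to depend on the ratios $f_i/f_1$.

**THEOREM 4.2.** (a) *The densities $S(f;\varphi,d)$, $\varphi\in\mathcal F$, are exactly the elements of $\mathcal M$ that follow $d$ at $f$.*

(b) *If $\varphi$ and $d$ depend on $f$ only through its equivalence class, then $T(f)=S(f;\varphi,d)$ is an EB pooling operator. If they do not depend on $f$ at all, it is continuous.*

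PROOF. (a) By Lemma 3.4(b), the exponent in (5) equals
$$\theta+\sum_B\sum_i\mathbf 1[d_B=i]\log f_{iB},$$
where $\theta$ ranges over $\mathcal F$ as $\varphi$ does. The right side of (4) is a $\tau$-kernel, because $A\in\mathcal A(\tau)$ implies $A\cup C(B)\in\mathcal A(\tau)$. Lemma 3.4(a) completes the argument.

(b) Let $l$ preserve $f$. Up to a constant, $\log l$ is a difference of logarithms of two elements of $\mathcal M$, so it satisfies (3). Replacing $f$ by $\langle lf\rangle$ therefore adds $\log l$ and a constant to the exponent in (5). Hence

$$S(\langle lf\rangle;\varphi,d)=\langle l\,S(f;\varphi,d)\rangle,\tag{6}$$

which gives (2). Continuity follows because each $Q_A$ is bounded on $L^1$ and on $L^\infty$. □

The converse needs enough states at the bound components. Call $\tau$ *saturated* if each of its vertices is adjacent to all other vertices of $\tau\cup\mathrm{pa}(\tau)$. Every component of a DAG or of a PCG is saturated.

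**CONDITION 4.3.** For each bound component $\tau$, at least one of the following holds:

(i) $\tau$ is saturated and $\mu_\tau$ is not concentrated on fewer than $m$ points;

(ii) $\mu_v$ is atomless for every $v\in\tau$.

A *grid* is a product of finite partitions of the $\mathcal X_v$ into sets of positive measure. A *step function* is constant on the cells of some grid. A profile of step functions is *diverse* if, for every bound $\tau$ and every cell of values of $x_{\mathrm{pa}(\tau)}$:

- (D1) the functions $f_{1\tau},\dots,f_{m\tau}$ of $x_\tau$ are linearly independent;
- (D2) for all $i\ne j$ and $v\in\tau$, the ratio $f_{i\tau}/f_{j\tau}$ depends on $x_v$.

On finite spaces satisfying Condition 4.3, almost every choice of potentials gives a diverse profile (see Section B.1). The next result does not assume continuity.

**THEOREM 4.4.** *Assume Condition 4.3. If $T$ is an EB pooling operator and $f$ is a diverse step profile, then $T(f)$ follows some delegation at $f$.*

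The proof is in Appendix A. It leads to our main result, which is proved in Appendix B.

**THEOREM 4.5** (Characterization). *Assume Condition 4.3. A continuous pooling operator $T$ is EB if and only if*

$$T(f)=S(f;\varphi,d)\quad\text{for all } f\in\mathcal M^m,$$

*where $\varphi\in\mathcal F$ and the delegation $d$ depend on $f$ only through its equivalence class.*

*In that case, if the variables in $C(B)$ are discrete, $d_B$ can be taken to be the same for all profiles. In particular, if $C(B)$ is empty, there is a member $i$ such that $T(f)_\tau=f_{i\tau}$ for every profile $f$ and every $\tau\subseteq B$.*

In the first graph of Example 3.3, the member who supplies the distribution of $u$ given $a,b$ must also supply that of $v$ given $u$. In $a\to u\leftarrow b\to v\leftarrow c$, the two blocks may have different dictators. In the last graph of the example, the group may consult different members about $u$ for different values of $c$, but the choice may not vary with $a$ or $b$. Theorem 4.2 shows that all the permitted arrangements occur.

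The theorem also gives an impossibility result in Madansky's original setting, without locality or unanimity.

**COROLLARY 4.6.** *Let $X_1,X_2,X_3$ have atomless state spaces. Let $T$ assign a regular joint density to every $m$-tuple of regular joint densities. Suppose that $T$ is continuous and satisfies (2) for every regular $l$. Suppose also that two of the variables are independent under $T(f)$ whenever they are independent under every $f_i$. Then there is an $i$ such that $T(f)=f_i$ for all $f$.*

PROOF. Apply Theorem 4.5 to the graph $1\to3\leftarrow2$. There is an $i$ such that

$$T(f)/f_i\ \text{ is a function of }x_1\text{ times a function of }x_2\tag{7}$$

for all $f\in\mathcal M^m$. By (2), the same holds whenever $\langle lf\rangle\in\mathcal M^m$ for some $l$.

Such tuples are dense. Given any $f$, take $K\ge1+\max_j\|f_j\|_\infty$ and a set $D\subset\mathcal X_3$ of measure $\varepsilon$. Put $h_j=f_j$ for $x_3\notin D$, and
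$$h_j=K-\int_{\mathcal X_3\setminus D}f_j\,d\mu_3\quad\text{for }x_3\in D.$$
Let $l$ equal $1/\varepsilon$ on $D$ and $1$ elsewhere. Then $\int lh_j\,d\mu_3=K$, so $\langle lh_j\rangle\in\mathcal M$. As $\varepsilon\to0$, $\langle h_j\rangle\to f_j$ boundedly. Passing to an almost everywhere convergent subsequence gives (7) for $f$.

The same reasoning applies to the other two pairs of variables. The three members so obtained coincide, since otherwise the ratio of two members' densities would always be a product of univariate functions. Hence $T(f)/f_i$ depends on none of the three variables, and so it equals 1. □

## 5. Pools that are not dictatorial

On the free part, expertise can be shared out very flexibly. For free $\tau$, put $P_\tau=\sum_{A\in\mathcal A(\tau)}Q_A$. Let $w_{1\tau},\dots,w_{m\tau}$ be bounded weights with sum 1. They may be functions of those parents of $\tau$ that are adjacent to every vertex of $\tau$.

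**THEOREM 5.1.** *For any such weights and any fixed delegation $d$,*

$$T(f)=\Big\langle\exp\Big\{\sum_{\tau\subseteq U}\sum_iw_{i\tau}P_\tau\log f_i+\sum_B\sum_i\mathbf 1[d_B=i]\,P_B\log f_i\Big\}\Big\rangle\tag{8}$$

*is a continuous EB pooling operator which preserves unanimity.*

PROOF. The families $\mathcal A(\tau)$, $\tau\subseteq U$, partition the nonempty sets of $\mathcal I_0$. So (8) is (5) with
$$\varphi=\sum_{\tau\subseteq U}\sum_iw_{i\tau}P_\tau\log(f_i/f_1).$$
This function lies in $\mathcal F$ by the restriction on the weights. It depends only on the class of $f$, since $P_\tau$ annihilates constants. Theorem 4.2 gives (2), continuity follows as in its proof, and (3) gives unanimity. □

A decomposable PCG has no blocks, and $w_{i\tau}$ may then depend on all the parents of $\tau$. This is the freedom of weighting in Theorem 5.1 of Faria and Smith (1997), now with exact external Bayesianity. The difference is that (8) weights the interaction terms of the joint density, relative to $\mu$, rather than the conditional densities. At a component without children the two recipes give the same kernel.

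At a bound component, compromise can reappear as soon as the members outnumber the states.

**THEOREM 5.2.** *Let $G$ be $a\to u\leftarrow b$. Suppose that $u$ has $k\ge2$ states, that $a$ and $b$ each have $N>3k$ states, and that $m=k+1$. Then there is a continuous, unanimity-preserving EB pooling operator which, on a nonempty open set of profiles, follows no delegation.*

The proof is in Section B.2.

## 6. Discussion

Under Condition 4.3, the obstacle to compromise is a pair of nonadjacent parents. Chordless undirected cycles do no harm. Marrying parents, as Faria and Smith propose, removes the obstacle by releasing the consensus from some agreed independences. Theorem 4.5 states what it costs to retain them.

One might prefer to demand (2) only for likelihoods that preserve *every* element of $\mathcal M$. For decomposable graphs, such likelihoods were studied by Faria and Smith (1997) and by Pennock and Xia (2011). In general, under Condition 4.3, they are exactly those with $\log l\in\mathcal F$. Sufficiency follows from Lemma 3.4(a). For necessity, apply Proposition A.5 with $m=1$, $f_1=1$ and $g=\langle l\rangle$. The weaker axiom would therefore say nothing about any likelihood that involves a bound variable.

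Two cases remain unclassified. The first is that of more members than states. For a DAG or PCG, Theorem 4.5 still applies to the profiles on which a fixed pair of factions each holds one opinion, since Condition 4.3 is then automatic with $m=2$. Theorem 5.2 shows that the conclusion need not extend to all profiles. The second case is that of unsaturated bound components whose variables have atoms. There the enlargement used in Appendix A is not available.

## APPENDIX A

**Proof of Theorem 4.4.** Condition 4.3 is assumed throughout. The idea is that a common likelihood at a bound component can be chosen so that it informs one member about the parents and leaves the others uninformed. The consensus must stay in $\mathcal M$ under all such experiments that preserve the profile.

For a step profile $f$, define

$$H(f)=\{g\in\mathcal M:\ \langle lg\rangle\in\mathcal M\text{ for every step likelihood $l$ preserving }f\}.$$

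If $T$ is EB, then $T(f)\in H(f)$. Two further facts follow from the definition. Let $g\in H(f)$.

- (H1) If a step likelihood $l$ preserves $f$, then $\langle lg\rangle\in H(\langle lf\rangle)$.
- (H2) If $W$ is obtained by deleting the last component, then $g_W\in H(f_W)$ for the graph $G_W$.

For (H2), note that a likelihood depending only on $x_W$ leaves the last kernel unchanged.

### A.1. Some preliminary lemmas

An *enlargement* replaces $\mathcal X_v$ by $\mathcal X_v\times Y_v$ for some atomless variables $v$, where $Y_v$ is finite and has the uniform measure. The new coordinates are written $\xi_v$. Existing functions are regarded as not depending on them. Condition 4.3 continues to hold.

**LEMMA A.1.** *If $g\in H(f)$, the same is true after an enlargement.*

PROOF. Choose refining grids on the original space which generate its $\sigma$-field and on whose cells $f$ is constant. Any two atomless standard spaces of equal total mass are isomorphic [Kechris (1995), Theorem 17.41]. So for each enlarged $v$ there is a measure isomorphism $\mathcal X_v\times Y_v\to\mathcal X_v$ carrying $D\times Y_v$ to $D$ for each cell $D$ of the $n$th partition. Let $\pi_n$ be the product of these maps, with the identity in the other coordinates.

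The map $\pi_n$ identifies the two models, and $f_i\circ\pi_n=f_i$. If $\bar g_n$ is the average of $g$ over the cells of the $n$th grid, then
$$\|g\circ\pi_n-g\|_1\le2\|g-\bar g_n\|_1\to0 .$$

Let a step likelihood $l$ on the enlarged space preserve $f$. Then $l\circ\pi_n^{-1}$ is a step likelihood preserving $f$ on the original space. Hence $\langle l\cdot(g\circ\pi_n)\rangle$ is in the enlarged model. These densities converge boundedly to $\langle lg\rangle$, which is therefore in the model too. □

The next lemma is a strictly positive version of the familiar reduction of factors to pairwise ones by auxiliary variables [e.g., Wainwright and Jordan (2008)].

**LEMMA A.2.** *Let $\tau$ be bound and let $L$ be a positive step function of $x_{\tau\cup\mathrm{pa}(\tau)}$. After enlarging the variables of $\tau$ if necessary, there is a product $l$ of positive step factors on sets of $\mathcal A(\tau)$ whose mean over the new coordinates is $L$.*

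PROOF. If $\tau$ is saturated, take $l=L$. Otherwise its variables are atomless. Write $y_w$ for the cell containing $x_w$, and let $Y$ be the finite set of vectors $y=(y_w)_{w\in\tau\cup\mathrm{pa}(\tau)}$. Give each $v\in\tau$ a new coordinate $\xi_v\in Y$. Put $v(w)=w$ for $w\in\tau$, and choose a child $v(w)\in\tau$ of each $w\in\mathrm{pa}(\tau)$. Fix $v_0\in\tau$ and set

$$l=\lambda(\xi_{v_0})\prod_{u-v\text{ in }\tau}\big(\varepsilon+\mathbf 1[\xi_u=\xi_v]\big)\prod_{w\in\tau\cup\mathrm{pa}(\tau)}\big(\varepsilon+\mathbf 1[(\xi_{v(w)})_w=y_w]\big).$$

Every factor is on a set of $\mathcal A(\tau)$. The mean of $l$ over $\xi$ is $(R_\varepsilon\lambda)(y)$, where the linear map $R_\varepsilon$ on $\mathbb R^Y$ is continuous in $\varepsilon$. Since $\tau$ is connected, $R_0$ is a positive multiple of the identity. For small $\varepsilon>0$, the function $\lambda=R_\varepsilon^{-1}L$ thus exists and is positive. □

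We say that $l$ *realizes* $L$. If $p$ is a $\tau$-kernel on the original space, then $lp$ is a $\tau$-kernel on the enlarged space multiplied by the *message* $\int Lp\,d\mu_\tau$, a function of $x_{\mathrm{pa}(\tau)}$. By Lemma A.1 we may use realizations freely.

Below, $\chi_v$ denotes the indicator that $x_v$ lies in a set of measure strictly between 0 and 1. Thus $1-\chi_v$ is another function of the same kind.

**LEMMA A.3.** *Let $\theta\in\mathcal F$ vanish where $\chi_a=0$. If $a$ is bound, then $\theta=0$. If $b\ne a$ is not adjacent to $a$, then $\theta$ does not depend on $x_b$, and so $\theta=0$ if it also vanishes where $\chi_b=0$.*

PROOF. Functions in $\mathcal F$ do not depend on bound variables, which gives the first assertion. For the second, no term of $\theta$ involves both $a$ and $b$. So $\theta(x)-\theta(x_a',x_{V\setminus a})$ does not depend on $x_b$. Take $x_a'$ with $\chi_a=0$. □

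Let $f$ be a step profile satisfying (D1). For each bound $\tau$ there are step functions $e_{j\tau}$ of $x_{\tau\cup\mathrm{pa}(\tau)}$ with

$$\int e_{j\tau}f_{i\tau}\,d\mu_\tau=\delta_{ij}.$$

For a small step function $\kappa$ of $x_{\mathrm{pa}(\tau)}$, a realization of $1+\kappa e_{j\tau}$ sends the message $1+\kappa$ to member $j$ and the message 1 to all others.

The oscillation of a function is its essential supremum minus its essential infimum. Let $\rho(f)>0$ be the least oscillation in $x_\tau$ of $\log(f_{i\tau}/f_{j\tau})$, taken over bound $\tau$, parent cells and $i\ne j$. The minimum of an empty set is $\infty$.

Call a density *selective* for $f$ if it has the form
$$g_U\prod_{\tau\text{ bound}}f_{d_\tau,\tau},$$
where $g_U\in\mathcal M(G_U)$ and each $d_\tau$ is a measurable function of $x_{\mathrm{pa}(\tau)}$ with values in $\{1,\dots,m\}$. A selective density is not required to lie in $\mathcal M$.

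**LEMMA A.4.** *If $g'$ and $g''$ are selective for $f$, and $\log(g'/g'')$ has oscillation less than $\rho(f)$, then $\log(g'/g'')\in\mathcal F$.*

PROOF. Fix a bound $\tau$, and take the two marginal densities of $\tau$ together with its predecessors. Their ratio lies between the essential bounds of $g'/g''$. For fixed values of the predecessors, it is proportional to $f_{d'_\tau,\tau}/f_{d''_\tau,\tau}$. Hence $d'_\tau=d''_\tau$. It follows that $g'/g''=g'_U/g''_U$, and Lemma 3.4(a) applies. □

### A.2. Each bound kernel is taken from a member

**PROPOSITION A.5.** *Let $f$ be a step profile satisfying (D1), and let $g\in H(f)$. Then $g$ is selective for $f$. Moreover, $d_\tau=d_\sigma$ whenever a bound component $\sigma$ contains a parent of $\tau$.*

PROOF. We use induction on the number of bound components, for all state spaces satisfying Condition 4.3 at once. If there are none, there is nothing to prove. Otherwise the last component $\tau$ is bound. Put $W=V\setminus\tau$. By (H2), the assertions hold for $g_W$. Write

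$$E_ih=\int hf_{i\tau}\,d\mu_\tau,\qquad E_0h=\int hg_\tau\,d\mu_\tau,\qquad\alpha_j=E_0e_{j\tau}.$$

*Step 1: $g_\tau$ is a linear combination of the members' kernels.* Let $h$ be a step function of $x_{\tau\cup\mathrm{pa}(\tau)}$ with $E_ih=0$ for $i=1,\dots,m$. If $\tau$ has a bound parent $u$, put $\chi=\chi_u$. Otherwise it has nonadjacent parents $a,b$, and we put $\chi=\chi_a\chi_b$.

For small $t>0$, realize $1+t\chi h$. Every member receives the message 1, so the likelihood preserves $f$ and leaves $f_W$ unchanged. By (H1) and (H2),
$$\langle(1+t\chi E_0h)\,g_W\rangle\in H(f_W).$$
By induction, this density and $g_W$ are both selective for $f_W$. For small $t$, Lemma A.4 gives $\log(1+t\chi E_0h)\in\mathcal F$. Lemma A.3 then gives $\chi E_0h=0$. Replacing the indicators by their complements and adding, we obtain $E_0h=0$.

For an arbitrary step function $h$ of $x_{\tau\cup\mathrm{pa}(\tau)}$, apply this to $h-\sum_j(E_jh)e_{j\tau}$. We find $E_0h=\sum_j\alpha_jE_jh$, and therefore

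$$g_\tau=\sum_j\alpha_jf_{j\tau},\qquad\sum_j\alpha_j=1.\tag{9}$$

*Step 2: the case $\mathrm{pa}(\tau)\subseteq U$.* There are nonadjacent parents $a,b$. For $j\ne k$ and small rational $s,t$, let $l$ realize
$$1+s\chi_ae_{j\tau}+t\chi_be_{k\tau}.$$
Each member's message depends on at most one free variable, so $l$ preserves $f$ by Lemma 3.4(a). Hence $\langle lg\rangle\in\mathcal M$. Its marginal on $U$ is $\langle n_0g_U\rangle$, where
$$n_0=1+s\chi_a\alpha_j+t\chi_b\alpha_k .$$
Thus $\log n_0\in\mathcal F$. With the other coordinates fixed, $n_0$ is then a function of $x_a$ times a function of $x_b$.

Take $x_a,x_b$ at which the indicators equal 1, and $x_a',x_b'$ at which they equal 0. The cross-product identity for $n_0$ reads

$$1+s\alpha_j(x_a,x_b)+t\alpha_k(x_a,x_b)=\{1+s\alpha_j(x_a,x_b')\}\{1+t\alpha_k(x_a',x_b)\}.$$

Comparing the coefficients of $s$, $t$ and $st$ shows that $\alpha_j\alpha_k=0$ where $\chi_a\chi_b=1$. The complementary indicators cover the rest of the space. By (9), exactly one $\alpha_j$ is nonzero at almost every point, and it equals 1. This defines $d_\tau$.

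*Step 3: the case of a bound parent.* Let $u\in\mathrm{pa}(\tau)$ lie in a bound component $\sigma$. Fix $j$ and a small $t>0$. Let $l_\tau$ realize $1+t\chi_ue_{j\tau}$. Its message is $n_i=1+t\delta_{ij}\chi_u$ for member $i$, and $1+t\chi_u\alpha_j$ for $g$.

We stop the members' messages from travelling beyond $\sigma$. Let $l_\sigma$ realize $1+\kappa e_{j\sigma}$, where

$$\kappa=-\,\frac{t\int\chi_uf_{j\sigma}\,d\mu_\sigma}{1+t\int\chi_ue_{j\sigma}f_{j\sigma}\,d\mu_\sigma}.$$

Then $\int(1+\kappa e_{j\sigma})n_if_{i\sigma}\,d\mu_\sigma=1$ for every $i$. So $f'_{i\sigma}=l_\sigma n_if_{i\sigma}$ is a $\sigma$-kernel, and $l_\sigma l_\tau$ preserves $f$.

The posterior profile $f'$ on $W$ differs from $f_W$ only at $\sigma$. The factor $l_\sigma$ is common to all members. Hence $f'$ satisfies (D1) for small $t$, and $\rho(f')\ge\rho(f)-\log(1+t)$. Consider

$$g'=\langle l_\sigma(1+t\chi_u\alpha_j)\,g_W\rangle,\qquad g''=l_\sigma\big(1+t\chi_u\mathbf 1[d_\sigma=j]\big)\,g_W .$$

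By (H1) and (H2), $g'\in H(f')$, so $g'$ is selective for $f'$ by induction. The density $g''$ is selective for $f'$ by construction. The factor $l_\sigma$ cancels in their ratio, whose logarithm has oscillation $O(t)$. For small $t$, Lemma A.4 gives

$$\log\frac{1+t\chi_u\alpha_j}{1+t\chi_u\mathbf 1[d_\sigma=j]}\in\mathcal F .$$

This function is zero by Lemma A.3, because $u$ is bound. Using $1-\chi_u$ as well, we obtain $\alpha_j=\mathbf 1[d_\sigma=j]$. By (9), $g$ is selective with $d_\tau=d_\sigma$. The argument applies to every bound parent of $\tau$. □

### A.3. The proof of Theorem 4.4

Let $f$ be diverse and put $g=T(f)\in H(f)$. Let $d_\tau$ be the functions given by Proposition A.5.

Suppose that, for each bound $\tau$, $\kappa_\tau$ is a sufficiently small step function of $x_{\mathrm{pa}(\tau)\cap U}$. We claim that, for every $j$,

$$\sum_\tau\log(1+\kappa_\tau)\in\mathcal F\quad\Longrightarrow\quad\sum_\tau\mathbf 1[d_\tau=j]\log(1+\kappa_\tau)\in\mathcal F.\tag{10}$$

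To see this, let $l$ be the product of realizations $l_\tau$ of $1+\kappa_\tau e_{j\tau}$. By the hypothesis and Lemma 3.4(a), $l$ preserves $f$. The posterior profile $f'$ has bound kernels $l_\tau f_{i\tau}/(1+\delta_{ij}\kappa_\tau)$. It thus satisfies (D1), with $\rho(f')=\rho(f)$. By (H1) and Proposition A.5, $\langle lg\rangle$ is selective for $f'$. So is $g_U\prod_\tau f'_{d_\tau,\tau}$. Up to a constant, the logarithm of their ratio is the second sum in (10), and Lemma A.4 proves the claim. In the applications below, any $\kappa_\tau$ not mentioned is zero.

*One choice serves a whole block.* Proposition A.5 handles the links in which one component contains a parent of the other. It therefore also handles components with a common bound parent. It remains to consider distinct $\sigma,\tau$ with common nonadjacent parents $a,b\in U$. Take
$$\kappa_\tau=t\chi_a\chi_b,\qquad\kappa_\sigma=-t\chi_a\chi_b/(1+t).$$
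The first sum in (10) is zero, so
$$\chi_a\chi_b\big(\mathbf 1[d_\tau=j]-\mathbf 1[d_\sigma=j]\big)\in\mathcal F.$$
This function vanishes by Lemma A.3. Taking complementary indicators gives $d_\tau=d_\sigma$. Write $d_B$ for the common function on a block $B$.

*The choice depends only on the context.* The function $d_B$ depends only on $x_{\mathrm{pa}(\tau)}$, for every $\tau\subseteq B$. No vertex is a parent of its own component, so $d_B$ depends only on $x_{\mathrm{pa}(B)}$. Let $c\in\mathrm{pa}(B)\setminus C(B)$. There are two possibilities.

Suppose first that $c$ is not adjacent to some other vertex $a\in\mathrm{pa}(B)$. Choose $\tau\subseteq B$ with $a\in\mathrm{pa}(\tau)$, and take $\kappa_\tau=t\chi_a$ in (10). Then $\chi_a\mathbf 1[d_B=j]\in\mathcal F$. By Lemma A.3, this function does not depend on $x_c$. The same holds with $1-\chi_a$, so $d_B$ does not depend on $x_c$.

Suppose instead that $c$ is not adjacent to some $v\in\tau\subseteq B$. By (1), for any $\tau$-kernel $p$, the odds
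$$p(x_v,x_{\tau\setminus v}\mid x_{\mathrm{pa}(\tau)})\big/p(x'_v,x_{\tau\setminus v}\mid x_{\mathrm{pa}(\tau)})$$
do not depend on $x_c$. This applies to $g_\tau$ and to every $f_{i\tau}$. Assume that, on a set of positive measure, changing $x_c$ changes $d_B$ from $i$ to $j\neq i$. At those parent values, the odds of both members equal those of $g_\tau$. So $f_{i\tau}/f_{j\tau}$ does not depend on $x_v$ there, contrary to (D2).

Hence $d_B$ is a function of $x_{C(B)}$, and $g$ follows the delegation $(d_B)$. □

## APPENDIX B

### B.1. Proof of Theorem 4.5

Sufficiency is Theorem 4.2(b). For necessity, let $T$ be continuous and EB.

*Diverse step profiles are dense.* Choose refining grids that generate the $\sigma$-field. By Condition 4.3 we may assume that each has at least two cells for every variable, and at least $m$ cells in $\mathcal X_\tau$ for every bound $\tau$. Given $f$, average its potentials over the cells of the $n$th grid and renormalize the kernels. The resulting profiles converge boundedly to $f$.

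On a fixed grid the potentials range over a finite-dimensional space. For a given $\tau$ and parent cell, (D1) fails on the zero set of a Gram determinant, which is analytic in the potentials. It is not identically zero, because positive product densities span all functions on the cells of $\mathcal X_\tau$. Each failure of (D2) confines the potentials to a proper linear subspace. So almost all potentials give diverse profiles. Perturbing by at most $1/n$ gives diverse step profiles $f^n$ which converge boundedly to $f$.

*Passage to the limit.* Put $g^n=T(f^n)$ and $g=T(f)$. The marginals of $g^n$ converge in $L^1$, so $g^n_\tau\to g_\tau$ in measure. For bound $\tau$, these kernels are uniformly bounded by Theorem 4.4. Hence $g^n_B\to g_B$ in $L^1$, and likewise $f^n_{iB}\to f_{iB}$. By Theorem 4.4,

$$\min_i\int|g^n_B-f^n_{iB}|\,d\mu_{V\setminus C(B)}=0\quad\text{for almost every }x_{C(B)},$$

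and this identity passes to the limit. Let $d_B(x_{C(B)})$ be the least minimizing index in the limit. A product of kernels over $B$ determines its factors, so $T(f)$ follows $d$ at $f$.

*Discrete contexts.* Fix an atom $z$ of $\mu_{C(B)}$; an empty context has a single atom. Parametrize profiles by the normed space $\mathcal E$ of their bounded potentials, with the supremum norm. Let $\mathcal E_i$ be the set on which $T(f)_B=f_{iB}$ at $x_{C(B)}=z$. These sets cover $\mathcal E$, and they are closed by the limiting argument just given.

For $i\ne j$, the intersection $\mathcal E_i\cap\mathcal E_j$ lies in the set $Z_{ij}$ on which $f_{iB}=f_{jB}$ at $z$. This is a closed linear subspace. Indeed, it is defined by requiring that, for each $\tau\subseteq B$, the sum $\sum_{A\in\mathcal A(\tau)}(\eta_{iA}-\eta_{jA})$ at $z$ does not depend on $x_\tau$.

The codimension of $Z_{ij}$ is at least 2. To see this, note that the first component of $B$ has two nonadjacent parents. Let $a$ be one of them, so that $a\notin C(B)$, and let $v$ be a child of $a$ in that component. Adding $s\chi_v+t\chi_a\chi_v$ to member $i$'s potentials leads out of $Z_{ij}$ unless $s=t=0$.

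The complement of $\bigcup Z_{ij}$ is therefore dense. It is also connected: two of its points $p,q$ can be joined within it by segments through any point outside the finitely many proper subspaces $Z_{ij}+\mathbb Rp$ and $Z_{ij}+\mathbb Rq$. The closed sets $\mathcal E_i$ partition this complement, so one of them contains it and hence equals $\mathcal E$. We take that index as $d_B(z)$ for all profiles.

*The representation.* Choose one profile $f$ in each equivalence class. Choose a delegation $d$ followed by $T(f)$, using the fixed $d_B$ for discrete contexts. By Theorem 4.2(a), $T(f)=S(f;\varphi,d)$ for some $\varphi\in\mathcal F$. By (2) and (6), the same $\varphi$ and $d$ serve throughout the class. □

### B.2. Proof of Theorem 5.2

Write $K=(f_{1u},\dots,f_{mu})$ for the members' conditional tables at $u$. Let $\mathcal K$ be the nonempty open set of tables for which $f_{1u},\dots,f_{ku}$ are linearly independent at every $(x_a,x_b)$.

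A likelihood $l$ preserves $f$ exactly when each message $n_i=\int lf_{iu}\,d\mu_u$ has the form $\alpha_i(x_a)\beta_i(x_b)$. This condition involves only $K$. Call $l$ *trivial* if it is a function of $x_a$ times a function of $x_b$. We show that the tables in $\mathcal K$ admitting a nontrivial $l$ form a nowhere dense set.

Dividing $l$ by $n_1$, we may assume $\alpha_1=\beta_1=1$. The first $k$ tables and their messages determine $l$. In particular, if $l$ is nontrivial, the messages are not all identically 1. Consider the $2N$ points
$$(\alpha_i(x_a))_{i=2}^m\quad\text{and}\quad(1/\beta_i(x_b))_{i=2}^m$$
in $(0,\infty)^k$. All messages equal 1 at $(x_a,x_b)$ exactly when the two corresponding points coincide. So the points take $s\ge2$ distinct values. For a fixed pattern of coincidences, the messages depend on $k(s-1)$ parameters, since a common coordinatewise rescaling has no effect.

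At least $N(s-1)/3$ pairs $(x_a,x_b)$ have different points. Indeed, let $r$ be the larger of the numbers of distinct values on the two sides, so that $s\le2r$. If $r\ge2$, there are at least $N(r-1)\ge N(s-1)/3$ such pairs. If $r=1$, then $s=2$ and all $N^2$ pairs qualify.

Fix the messages and the first $k$ tables, and hence $l$. At each such pair, the equation $\int lf_{mu}\,d\mu_u=n_m$ confines $f_{mu}$ to a proper, possibly empty, affine subset of its simplex. Otherwise $l$ would be constant in $x_u$ there, and all messages would equal $n_1=1$.

For each of the finitely many patterns, the exceptional tables thus form the projection of a semialgebraic set of dimension at most
$$\dim\mathcal K+k(s-1)-N(s-1)/3<\dim\mathcal K .$$
Projection does not increase semialgebraic dimension, and a semialgebraic set of less than full dimension is nowhere dense [Bochnak, Coste and Roy (1998), Section 2.8].

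Choose an open ball $O\subset\mathcal K$ containing no exceptional table. Shrink it so that $f_{mu}$ is never a mixture of $f_{1u}$ and $f_{2u}$ with a constant weight. Let $\gamma$ be a continuous function of the tables, with values in $[0,1/2]$, which is positive exactly on $O$. Define

$$T(f)=f_{1a}\,f_{1b}\,\{(1-\gamma(K))f_{1u}+\gamma(K)f_{2u}\}.$$

This operator is continuous and preserves unanimity. Let $l$ preserve $f$. If the prior or the posterior tables lie in $O$, then $l$ or $1/l$ is trivial. The tables are then unchanged and (2) holds. If neither lies in $O$, both sides of (2) equal $\langle lf_1\rangle$. So $T$ is EB.

For $K\in O$, the pooled table differs from every member's table. Since the context is empty, $T(f)$ follows no delegation there. □
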